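\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Rq}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\title{Using Branch Weights for a Short Proof of the Convergence of
Mirror Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror belief propagation performs inference in a graphical model where
some marginals are prescribed. Martin, Lasgouttes and Furtlehner showed
that it is stable and converges to a unique fixed point if cutting the
graph at the observed nodes leaves a forest with at most two observed
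leaves per tree. We give a short, self-contained proof. Once each message
is weighted by the mass of the branch it comes from, a single update of the
whole system is a contraction. No reduction of the graph and no study of a
fixed point equation is needed. The argument also gives an explicit
geometric rate, for any order of the updates and any finite alphabet.
\end{abstract}

\section{Introduction}

In a large, partially observed system such as a road network, a measurement
often provides the distribution of a discrete variable rather than its
value. The belief propagation (BP) algorithm of Pearl~\cite{Pearl} then has
to be adapted, so that the beliefs of the observed nodes take prescribed
values. In the \emph{mirror BP} (mBP) algorithm of Martin, Lasgouttes and
Furtlehner~\cite{MLF}, an observed node divides its prescribed belief by
each message it receives, and returns the result to the sender. This
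creates feedback even on a tree. The convergence theorem
of~\cite[Proposition~5]{MLF} states that the feedback is harmless when the
observed nodes cut the graph into trees having at most two observed leaves
each.

The original proof has two stages. For one factor joining two observed
variables, the composition of two updates is computed explicitly, and its
degenerate cases, monotonicity and fixed points are examined. A general
tree is then reduced to one factor, by absorbing the side branches and
summing along the path between the observed leaves. The first stage can be
replaced by a known result: it concerns the matrix scaling iteration of
Sinkhorn~\cite{Sinkhorn}, whose geometric convergence Franklin and
Lorenz~\cite{FL} deduce from Birkhoff's contraction
theorem~\cite{Birkhoff} (see Peyr\'e~\cite{Peyre} for a recent account).
This is the shortest earlier route that we know of, but it keeps the second
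stage. In full, that stage involves waiting for the side branches to settle,
following the delays along the path, and coming back to the messages that
leave it. Teh and Welling~\cite{TW} and Haasler et al.~\cite{Haasler} allow
any number of observed leaves, but they order the updates so as to reproduce
iterative scaling, and rely on the convergence of that procedure.

We work instead on all messages at once. The general method is the one used
for ordinary BP by Ihler et al.~\cite{Ihler} and by Mooij and
Kappen~\cite{MK}: bound the sensitivity of each log-message to its inputs,
and look for a norm in which the update contracts. With the plain maximum
norm, these bounds require weak interactions. Our contribution is an
explicit choice of weights, which we have not found in the literature, and
which works for interactions of any strength. It leaves two questions to
answer:
\begin{itemize}
\item[(i)] By how much does a factor damp the errors on its inputs?
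\item[(ii)] How does the total weight of these inputs compare with the
weight of the output?
\end{itemize}
The answers are ratios of at most $1-\eps$ and $1+\eps$, whose product is
less than~$1$.

Section~\ref{sec:algo} describes the algorithm and states the result.
Section~\ref{sec:proof} answers (i) and (ii), and contains the whole proof.
Section~\ref{sec:examples} tests the hypotheses on two small examples.

\section{The mirror BP algorithm}\label{sec:algo}

\subsection{Update rules}

Let $\G$ be a finite factor graph, with variable nodes $\V$, factors $\F$
and edges $\E=\{(a,i): i\in a\}$. Variable $i$ takes values
$s_i\in\{0,1\}$ and has a local field $\phi_i\ge0$, not identically zero.
Each factor carries a function $\psi_a(\mathbf s_a)>0$. Positivity is tacit
in~\cite{MLF}, and the result is false if it is simply dropped (see
Section~\ref{sec:examples}). We set
\[
\eps\egaldef\min_{a\in\F}\frac{\min\psi_a}{\max\psi_a}\in(0,1].
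\]
Each node $j$ in the set $\V^*\subset\V$ of observed nodes is given a
probability distribution $b_j^*$, possibly a point mass. The mBP rules are
\begin{align}
m_{a\to i}(s_i)&\gets\sum_{\mathbf s_{a\setminus i}}\psi_a(\mathbf s_a)
\prod_{j\in a\setminus i}n_{j\to a}(s_j),\label{eq:m}\\
n_{j\to a}(s_j)&\egaldef
\begin{cases}
\phi_j(s_j)\prod_{c\ni j,\,c\ne a}m_{c\to j}(s_j),&j\notin\V^*,\\[1mm]
b_j^*(s_j)/m_{a\to j}(s_j),&j\in\V^*,
\end{cases}\label{eq:n}
\end{align}
each $m_{a\to i}$ being normalized to sum to $1$. The messages $m_{a\to i}$
are initially positive, and remain so because $\psi_a>0$. They are
therefore described by their log-odds
\[
h_{ai}\egaldef\log\frac{m_{a\to i}(1)}{m_{a\to i}(0)},
\]
and the rules take the form $h_{ai}\gets\Theta_{ai}(h)$, for a smooth map
$\Theta:\R^\E\to\R^\E$.

At each step, some of the messages are recomputed from the current values;
in the \emph{parallel} schedule, all of them are. We only ask that each
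message be updated infinitely often. Time can then be divided into
\emph{rounds}, during each of which every message is updated at least once.

\subsection{Convergence}

\begin{Def}[\cite{MLF}]
The cut graph $\T(\G,\V^*)$ is obtained by replacing each $j\in\V^*$ with
one leaf for every factor that contains $j$, attached to that factor. These
leaves are called clones. The edges of $\T(\G,\V^*)$ are still indexed
by~$\E$.
\end{Def}

\begin{proposition}\label{prop:main}
Assume that $\T(\G,\V^*)$ is a forest with at most two clones in each tree.
Then mBP has a unique fixed point $h^*$, which is stable, and converges to it
from any initial messages and for any schedule.

More precisely, $\Theta$ is a contraction of ratio $1-\eps^2$ in a weighted
maximum norm. In this norm, the distance to $h^*$ never increases, and each
round multiplies it by at most $1-\eps^2$.
\end{proposition}

Stability thus holds in both usual senses: a run that starts near $h^*$
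stays near it, and the Jacobian of $\Theta$ at $h^*$ has spectral radius
less than~$1$. The beliefs, being continuous functions of the messages,
converge as well.

\section{Building a contracting norm}\label{sec:proof}

\subsection{Damping by one factor}

Let $I(a,i)\subset\E$ be the set of \emph{inputs} used to update
$m_{a\to i}$. By~\eqref{eq:n}, each $j\in a\setminus i$ contributes the
edges $(c,j)$ with $c\ne a$ if $j\notin\V^*$, and the single edge $(a,j)$ if
$j\in\V^*$. The next lemma is a crude form of the estimates
in~\cite{Birkhoff,MK}, for which Doeblin's classical minorization argument
is enough.

\begin{lemma}\label{lem:factor}
For all $(a,i)\in\E$ and $h,h'\in\R^\E$,
\[
|\Theta_{ai}(h)-\Theta_{ai}(h')|\le(1-\eps)\sum_{e\in I(a,i)}|h_e-h'_e|.
\]
\end{lemma}

\begin{proof}
Rescaling a message does not affect $\Theta$, so take
$m_{c\to j}(s_j)=\exp(s_jh_{cj})$ on every edge. Write
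$\mathbf t=\mathbf s_{a\setminus i}$ and let $g(\mathbf t)$ be the product
of the $n_{j\to a}$ in~\eqref{eq:m}. Then
$\Theta_{ai}=\log Z_1-\log Z_0$, where $Z_s$ normalizes the probability
distribution
\[
p_s(\mathbf t)\egaldef\psi_a(s,\mathbf t)\,g(\mathbf t)/Z_s .
\]
For an input $e$ at the variable $j$, we have
$\partial g/\partial h_e=\pm t_j\,g$, with a minus sign when $j\in\V^*$.
Hence
\[
\frac{\partial\Theta_{ai}}{\partial h_e}
=\pm\bigl(p_1(t_j=1)-p_0(t_j=1)\bigr).
\]
Since $Z_s\le\max\psi_a\cdot\sum g$, both $p_0$ and $p_1$ dominate the
measure $\eps g/\sum g$, of mass $\eps$. They thus differ by at most
$1-\eps$ on any event, and the mean value theorem gives the result.
\end{proof}

\subsection{Weighting the branches}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
In $\T(\G,\V^*)$, give mass $1$ to each clone, mass $\eps/|\F|$ to each
factor, and no mass to the other nodes. Let the \emph{branch} $B_{ai}$ be the
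connected component of $a$ once the edge $(a,i)$ is deleted, and let
$w_{ai}>0$ be its mass. We claim that
\begin{equation}\label{eq:weights}
\sum_{e\in I(a,i)}w_e\le(1+\eps)\,w_{ai}.
\end{equation}
Indeed, an input $(c,j)$ with $j\notin\V^*$ weighs exactly the mass of
$B_{cj}$. An input $(a,j)$ with $j\in\V^*$ weighs at most $1+\eps$, that is
$1+\eps$ times the mass of the clone $j$, because $B_{aj}$ misses this
clone and so contains at most one. As the graph is a forest, these branches
$B_{cj}$ and these clones $j$ are disjoint parts of $B_{ai}$. This
proves~\eqref{eq:weights}.

Now let $\|h\|\egaldef\max_{e\in\E}|h_e|/w_e$. Lemma~\ref{lem:factor}
and~\eqref{eq:weights} give
\[
\|\Theta(h)-\Theta(h')\|\le(1-\eps)(1+\eps)\,\|h-h'\|
=(1-\eps^2)\,\|h-h'\|.
\]
By Banach's theorem, $\Theta$ has a unique fixed point $h^*$. Finally, if
$\|h-h^*\|\le r$, an updated coordinate $e$ lands within $(1-\eps^2)rw_e$ of
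$h_e^*$. The bound $\|h-h^*\|\le r$ is therefore preserved by every step,
and improves to $(1-\eps^2)r$ once each coordinate has been updated.
\end{proof}

The last step is the standard argument for asynchronous iterations
(Bertsekas and Tsitsiklis~\cite{BT}), applied to BP by Elidan et
al.~\cite{Elidan}.

\begin{Rq}
Since $\eps/|\F|\le w_e\le3$, the messages $h^{(n)}$ after $n$ rounds satisfy
\[
\max_e|h_e^{(n)}-h_e^*|\le\frac{3|\F|}{\eps}\,(1-\eps^2)^n
\max_e|h_e^{(0)}-h_e^*|.
\]
\end{Rq}

\begin{Rq}
For an arbitrary finite alphabet, let $h_{ai}$ be the function
$\log m_{a\to i}$ modulo constants, and replace the absolute value with the
norm $\operatorname{osc}u=\max u-\min u$. When an input at $j$ moves in the
direction $u$, the derivative of $\log Z_s-\log Z_{s'}$ is
$\pm\sum_{\mathbf t}\bigl(p_s(\mathbf t)-p_{s'}(\mathbf t)\bigr)u(t_j)$. The
same minorization bounds it by $(1-\eps)\operatorname{osc}u$. Thus
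Lemma~\ref{lem:factor} still holds, and the proof of
Proposition~\ref{prop:main} is unchanged.
\end{Rq}

\section{Testing the hypotheses}\label{sec:examples}

Both examples have a single factor, all variables observed with uniform
$b_j^*$, and parallel updates.

\paragraph{Three observed leaves.}
Let $\psi(s_1,s_2,s_3)$ equal $11$ if $s_1=s_2=s_3$, and $2$ otherwise. If
the three messages have the same odds $x=m(1)/m(0)$, the update is
\[
x\gets\frac{11+4x+2x^2}{2+4x+11x^2}.
\]
It exchanges $2$ and $1/2$, so Proposition~\ref{prop:main} does not extend to
three clones per tree.

\paragraph{A factor with zeros.}
Let $\psi(s_1,s_2)$ equal $1$ if $s_1=s_2$, and $0$ otherwise. The update is
$(h_1,h_2)\gets(-h_2,-h_1)$. There is a line of fixed points, and every other
orbit has period~$2$. Some positivity is therefore needed. In~\cite{MLF} it
is used when the degenerate cases of the two-variable recursion are
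discarded, and so it only concerns the factor left after summing out the
unobserved variables. The Appendix shows that convergence in this
situation also follows from Proposition~\ref{prop:main}.

\section{Conclusion}

The convergence of mBP on trees with at most two observed leaves comes down
to two facts:
\begin{itemize}
\item a positive factor damps the errors that it receives;
\item an observed leaf reflects a branch that is barely heavier than the
leaf itself.
\end{itemize}
The second fact is the only place where the number of observed leaves
matters. With three of them the reflected branch can be twice as heavy, and
the algorithm can oscillate. Convergence is then still available for
suitable orders of the updates, as in~\cite{TW,Haasler}.

\appendix

\section{Extension to factors with zeros}

This appendix is not used in the proof of Proposition~\ref{prop:main}. It
combines that result with the summation device of~\cite{MLF}. Allow
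$\psi_a\ge0$, and consider a tree of $\T(\G,\V^*)$ with at most two clones.
Let $W$ be the product of its functions $\psi_a$ and of the fields $\phi_j$
of its unobserved variables. Let $K$ be the sum of $W$ over these variables,
seen as a function of the values of the clones.

\begin{proposition}
If $K>0$, parallel mBP on this tree, started from positive messages, is well
defined and converges to a limit that does not depend on them.
\end{proposition}

\begin{proof}
Consider the following property, which holds initially:
$m_{a\to i}(s_i)>0$ whenever $W(\mathbf s)>0$ and $b_j^*(s_j)>0$ for all
clones $j$ in $B_{ai}$. Since $K>0$, any values of the clones extend to a
configuration with $W(\mathbf s)>0$. The property thus implies that no
message is identically zero, and that the message $\mu_j$ received by a
clone $j$ is positive. It is preserved by an update, because the term
of~\eqref{eq:m} given by $\mathbf s$ is positive. So the algorithm is well
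defined.

Now expand~\eqref{eq:m} along $B_{ai}$. For large $t$, the message
$m^{(t)}_{a\to i}$ is proportional to the sum, over the variables of this
branch, of the product of its terms of $W$ and of the ratios
$b_j^*/\mu_j^{(t-\ell_j)}$ at its clones, where $\ell_j$ is the number of
factors between $j$ and $i$. By continuity, it suffices to show that each
$\mu_j^{(t)}$ has a positive limit independent of the initial messages. With
no clone there is nothing to prove, and with one clone $\mu_j^{(t)}$ is
eventually proportional to $K$. With two clones separated by $\ell$ factors,
their messages at time $t+\ell$ result from those at time $t$ by one
parallel update for the single positive factor $K$.
Proposition~\ref{prop:main} then gives the same positive limit along every
residue class of $t$ modulo~$\ell$.
\end{proof}

\end{document}
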